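# How Many Edge-Count Statistics Does a Unified Community Detection Framework Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UBSea framework of Lin and Chen (2023) covers the mixing patterns of two communities with three edge-count statistics. We determine how the number of statistics must grow with the number $K$ of communities. We consider undirected stochastic block models with $K$ fixed and community proportions bounded below. The statistics are linear in the block edge counts, with weights that depend only on the group proportions. Call a family of them unified if, in every such model satisfying a signal-to-noise-ratio condition, some member recovers the communities exactly. The smallest unified family has exactly two members when $K=2$. In general its size lies between $2^{\lfloor (K+2)/6\rfloor}$ and $K^3 15^K$. The lower bound already holds for dense networks with equal-sized communities. The upper bound comes with a data-driven selection rule, which is weakly and strongly consistent under conditions that reduce to those of UBSea when $K=2$.

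## 1. Introduction

A common way to find communities in a network is to score each partition by a weighted count of the edges within and between its groups, and then to maximize the score. Such criteria are usually studied under the stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983). Each of $N$ nodes has a label $c_u\in\{1,\dots,K\}$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal, and its entries above the diagonal are independent with
$$A_{uu'}\sim \mathrm{Ber}(P_{c_uc_{u'}}).$$
The communities are identifiable when the rows of the symmetric matrix $\mathbf P$ are distinct.

Two communities can be assortative, disassortative, or a core and a periphery. Lin and Chen (2023) assign one criterion to each case: maximizing a statistic $Z_w$, minimizing $Z_w$, and maximizing a statistic $Z_d$. They prove consistency under signal-to-noise-ratio (SNR) conditions, choose among the three fits from the data, and leave $K>2$ for future work.

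Earlier work on general $K$ falls into three groups.

- Modularity is known to be consistent under assortativity conditions, and it can fail for three communities (Bickel and Chen, 2009; Zhao, Levina and Zhu, 2012).
- The profile likelihood, which is nonlinear in the edge counts, needs no such conditions, as the same papers show. The information-theoretic threshold for exact recovery is also known (Abbe and Sandon, 2015).
- Several methods attach one criterion to each pattern of dense and sparse blocks (Reichardt and White, 2007; Young et al., 2018; Arthur, 2022). There are $2^{K(K+1)/2}$ binary patterns, and these methods do not guarantee that one of them recovers a given block model.

Does any finite list of edge-count statistics cover all models with $K$ communities, and if so, how short can it be? Finiteness is not automatic. The identifiable models do not form a compact set, because communities can be arbitrarily similar, on several different scales at once. To our knowledge, neither a finite list for general $K$ nor a lower bound on its length was known.

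We answer both questions for linear statistics whose weights depend only on the group proportions, assuming that the community proportions are bounded below. Two statistics are necessary and sufficient for $K=2$, one fewer than UBSea uses. For general $K$, the number needed for exact recovery is $2^{\Theta(K)}$. Thus the framework extends to every fixed $K$, but only at an exponential cost.

Section 2 gives the construction and its consistency, and Section 3 gives the lower bound. Section 4 discusses their scope. All proofs are in Section 5.

## 2. Proposed method and theory

### 2.1. Revisit edge-count statistics

We treat the true labels $\mathbf c$ as fixed. Let $U_i$ be the set of nodes in community $i$, let $\pi_i$ be its proportion, and assume $\min_i\pi_i\ge\kappa$ for a fixed $\kappa\in(0,1/K]$. Both $\boldsymbol\pi$ and $\mathbf P$ may vary with $N$. With $P_i$ the $i$th row of $\mathbf P$, define
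$$\delta=\min_{i\ne j}\|P_i-P_j\|_\infty,\qquad \nu_N^2=\frac{\delta^2}{\max(P)}.$$
For a labeling $\boldsymbol x\in\{1,\dots,K\}^N$, let $\boldsymbol p(\boldsymbol x)$ be the vector of group proportions, and let $O_{ab}(\boldsymbol x)=\sum_{u,u'}A_{uu'}\mathbb 1\{x_u=a,\ x_{u'}=b\}$. An **edge-count statistic** is a function
$$T(\boldsymbol x)=\frac1{N^2}\sum_{a,b}w_{ab}(\boldsymbol p(\boldsymbol x))\,O_{ab}(\boldsymbol x),\tag{1}$$
where $w$ is any symmetric matrix-valued function that does not depend on $N$. This is the $K$-group form of the class $aR_1+bR_2$ of Lin and Chen (2023), in which $R_1,R_2$ count the edges within the two groups. Subtracting a multiple of the total edge count $|G|$ keeps a statistic in the class.

A family of edge-count statistics is **unified** if the following holds for every sequence of SBMs with $\min_i\pi_i\ge\kappa$ and $N\nu_N^2/\log N\to\infty$. With probability tending to one, some member of the family is maximized only at relabelings of $\mathbf c$. Let $\mathcal N(K,\kappa)$ be the smallest size of a unified family.

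**Theorem 2.1.** *For every $\kappa\in(0,1/2]$, $\mathcal N(2,\kappa)=2$. For every $K\ge2$ and $\kappa\in(0,1/K]$,*
$$2^{\lfloor (K+2)/6\rfloor}\le \mathcal N(K,\kappa)\le K^3\,15^K .$$

This follows from Lemma 2.2 and Theorems 2.5 and 3.1 below.

We normalize all sums over nodes. Thus $|S|$ is the fraction of nodes in $S$, $\langle f,g\rangle=N^{-1}\sum_uf_ug_u$, $\|f\|_1=\langle |f|,1\rangle$ and $(Af)_u=N^{-1}\sum_{u'}A_{uu'}f_{u'}$. The operator $P$ is defined in the same way from the matrix $(P_{c_uc_{u'}})$, diagonal included. The population version $T^P$ of $T$ uses $P$ in place of $A$. Finally, $\|\boldsymbol x-\boldsymbol x'\|$ is the fraction of nodes at which two labelings differ.

### 2.2. Construction and analysis of the new statistics

**Two communities.** Let $\xi$ be the indicator of group 1 minus $p_1(\boldsymbol x)$, and put
$$T_\pm(\boldsymbol x)=\pm\langle \xi,A\xi\rangle+\langle \xi,A1\rangle.\tag{2}$$
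Here
$$N^2\langle\xi,A\xi\rangle=2(p_2R_1+p_1R_2-p_1p_2|G|),\qquad N^2\langle \xi,A1\rangle=R_1-R_2-(p_1-p_2)|G|.$$
The first expression is twice the numerator of $Z_w$, apart from finite-sample corrections. The second is the numerator of $Z_d$.

**$K$ communities.** We nest terms of these two kinds along a tree. A *split tree* is a rooted tree of depth at most $K-1$ in which every internal vertex has one of two types. A vertex of *type d* has two children, indexed $0,1$. A vertex of *type w* has four children, indexed $00,01,10,11$. We identify a vertex $v$ with the word of indices leading to it, and write $|v|$ for its depth. Let $\mathcal A$ be the finite set of all possible words.

A *configuration* is a split tree together with an assignment of the $N$ nodes to its leaves. The *cell* $V_v$ is the set of nodes assigned at or below $v$. The *split* at $v$ is described by one or two subsets of $V_v$:

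- For type d, $S_v$ is the cell of child $1$.
- For type w, $S_v$ is the union of the cells of children $10,11$, and $S_v'$ is the union of the cells of children $01,11$.

For a subset $S$ of a cell $V$, let
$$\chi_S=\frac{1_S-\theta1_V}{1+\theta(1-\theta)},\qquad \theta=\frac{|S|}{|V|}.$$
All terms belonging to an empty cell are zero. Given $\varepsilon\in(0,1]$ and $g\in[0,1]^{\mathcal A}$, define for each internal vertex
$$h_v=\mathbb 1\{v\text{ has type d}\}\,\chi_{S_v}+\varepsilon\sum_{v'\text{ child of }v}g_{v'}\Big(1_{V_{v'}}-\frac{|V_{v'}|}{|V_v|}1_{V_v}\Big).$$
The score of the configuration is
$$F_A=\langle y,Ay\rangle+\sum_{v\text{ of type w}}\varepsilon^{2|v|-1}\langle\chi_{S_v},A\chi_{S'_v}\rangle,\qquad y=g_{\rm root}+\sum_v\varepsilon^{|v|}h_v.\tag{3}$$
The type w terms detect structure inside a cell. The first term separates nodes by their connections to the rest of the network. The denominator in $\chi_S$ penalizes splits that cut through a community.

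A *plan* is a split tree with $K$ marked leaves that satisfies the following condition. If one node is placed at each marked leaf and none elsewhere, every set $S_v$ and $S_v'$ is a nonempty proper subset of $V_v$. In particular, every internal vertex has at least two marked leaves below it.

Number the marked leaves $1,\dots,K$ lexicographically. A labeling $\boldsymbol x$ then defines a configuration. Each function in (3) is constant on the groups, with values determined by $\boldsymbol p(\boldsymbol x)$, so the score is an edge-count statistic. Its weights are bounded, and they are Lipschitz on $\{\min_ap_a\ge\kappa/2\}$.

**Lemma 2.2.** *There are at most $15^K/8$ plans.*

Fix $L=2K(K-1)^2+1$ vectors $g^1,\dots,g^L$. Let $\mathcal G_t$ be the set of statistics obtained from all plans with $g=g^t$. Since $L\le 2K^3$, there are at most $K^315^K$ statistics in total.

For a finite set $\mathcal G$ of statistics, let $F^*$ be the largest value of $T^P(\boldsymbol x^*)$ over $T\in\mathcal G$ and relabelings $\boldsymbol x^*$ of $\mathbf c$. We call $\mathcal G$ **sharp** with constant $c_0$ if every $T\in\mathcal G$ and every labeling $\boldsymbol x$ satisfy at least one of the following:

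1. $T^P(\boldsymbol x)\le F^*-c_0\delta$.
2. $T^P(\boldsymbol x^*)-T^P(\boldsymbol x)\ge c_0\delta\|\boldsymbol x-\boldsymbol x^*\|$ for some relabeling $\boldsymbol x^*$ of $\mathbf c$.

**Theorem 2.3.** *There are $\varepsilon$, $g^1,\dots,g^L$ and $c_0>0$, depending only on $K$ and $\kappa$, such that every model with $\min_i\pi_i\ge\kappa$ and $\delta>0$ has the following properties.*

- *More than half of the sets $\mathcal G_1,\dots,\mathcal G_L$ are sharp with constant $c_0$.*
- *If $K=2$, the set $\{T_+,T_-\}$ is sharp with constant $c_0$.*

### 2.3. Consistency result

Use the parameters from Theorem 2.3. For each $t$, let $\hat{\boldsymbol x}^t$ maximize $\max_{T\in\mathcal G_t}T(\boldsymbol x)$. Measure distances between labelings up to relabeling. For each $t$, find the smallest ball around $\hat{\boldsymbol x}^t$ that contains more than half of the $L$ estimates. Let $\hat{\mathbf c}$ be an estimate whose ball is smallest. When $K=2$, we may instead let $\hat{\mathbf c}$ maximize $\max(T_+,T_-)$.

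**Theorem 2.4 (Weak consistency).** *If $\min_i\pi_i\ge\kappa$ and $N\nu_N^2\to\infty$, then with probability tending to one, $\hat{\mathbf c}$ misclassifies at most a fraction $C(N\nu_N^2)^{-1/2}$ of the nodes. The constant $C$ depends only on $K$ and $\kappa$.*

**Theorem 2.5 (Strong consistency).** *If $\min_i\pi_i\ge\kappa$ and $N\nu_N^2/\log N\to\infty$, then with probability tending to one, $\hat{\mathbf c}$ is a relabeling of $\mathbf c$. Moreover, $\bigcup_t\mathcal G_t$ is unified, and so is $\{T_+,T_-\}$ when $K=2$.*

*Remark 2.6.* For $K=2$, put
$$\alpha=P_{11}+P_{22}-2P_{12},\qquad\beta=\pi_1(P_{11}-P_{12})+\pi_2(P_{12}-P_{22}).$$
The SNRs of Lin and Chen (2023) are $\tau_N^2=\alpha^2/\max(P)$ and $\gamma_N^2=4\beta^2/\max(P)$. Since $\delta=\max(|\beta+\pi_2\alpha|,|\beta-\pi_1\alpha|)$, we have $\nu_N^2\asymp\max(\gamma_N^2,\tau_N^2)$. Our SNR conditions therefore reduce to theirs.

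## 3. A lower bound for every edge-count framework

No choice of weights, continuous or not, avoids the exponential growth.

**Theorem 3.1.** *Let $T_1,\dots,T_k$ be edge-count statistics, where either $K\ge4$ and $k<2^{\lfloor(K+2)/6\rfloor}$, or $K=2$ and $k=1$. There is a symmetric matrix $M$, with distinct rows and entries in $[1/2,7/2]$, that has the following property.*

*Suppose that the communities have equal sizes and $\mathbf P=\rho_NM$, where $\rho_N\le1/4$ and $N\rho_N\to\infty$. Then, with probability tending to one, for every $T_\ell$ and every relabeling $\boldsymbol x^*$ of $\mathbf c$, there are two nodes in different communities whose exchange does not decrease $T_\ell$.*

The true partition thus fails to be even a strict local maximizer of any of the statistics. Taking $\rho_N=1/4$ gives the lower bounds in Theorem 2.1; for $K=3$ the stated bound is trivial.

*Remark 3.2.* The proof compares only partitions with equal group sizes. It therefore applies to all criteria that, on those partitions, are strictly increasing functions of $\sum_{a,b}W_{ab}O_{ab}$ for a fixed matrix $W$. The increasing function may depend on $N$ and on the graph. This covers the exact forms of $\pm Z_w$ and $Z_d$, the Erdős–Rényi modularity, and the size-penalized pattern objectives of Young et al. (2018).

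*Remark 3.3.* The failure is not due to noise. For the same $M$, no population criterion $T_\ell^P$ has a strict local maximum at the truth when fractions of two communities are exchanged. See Step II of Section 5.1.

## 4. Conclusion and Discussion

Within the class (1), the three criteria of UBSea can be reduced to two and no further. For $K$ communities, a unified family exists and must have size $2^{\Theta(K)}$. The profile likelihood is a single criterion that needs no condition on the mixing pattern, so this cost comes from requiring linearity in the edge counts.

The results have several limits.

- The lower bound concerns exact recovery. We make no corresponding claim about weak consistency.
- It does not cover degree-based null models, such as that of Arthur (2022). Nor does it cover weights that, on equal-sized partitions, change with $N$ other than as allowed in Remark 3.2.
- The weights in (3) depend on $\kappa$, although the number of statistics does not.
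- Our value of $\varepsilon$ is very small, and we use exact maximizers. The construction shows what is possible and is not proposed as a practical algorithm.

We leave open the exact base of the exponential and the extension to directed networks.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

On partitions with equal group sizes, each statistic is $N^{-2}\sum_{a,b}W_{ab}O_{ab}$ for a fixed symmetric matrix $W$. Let $r_a=\sum_bW_{ab}$. For a permutation $\sigma$, put $W^\sigma_{ij}=W_{\sigma(i)\sigma(j)}$ and
$$D_\sigma(i,j)=(e_i-e_j)^\top W^\sigma M(e_i-e_j).$$
We first find $M$ such that, for each of the $k$ matrices $W$ and each $\sigma$, some pair $i\neq j$ has $D_\sigma(i,j)\le0$.

For $K=2$, take $M=\mathbf 1\mathbf 1^\top\pm I/2$. Then $D_\sigma(1,2)=\pm(W_{11}+W_{22}-2W_{12})/2$ for both permutations, so one of the signs works. Now let $K\ge4$.

**Step I: the models.** Put $m=\lfloor(K+2)/6\rfloor$. For $h=1,\dots,m$, call $I_h=\{6h-5,\dots,6h-2\}$ a *quartet*. Call every other community a *separator*. Fix $0\le d_1\le\dots\le d_K\le1$, with equalities exactly within quartets. For $\mathbf s\in\{\pm1\}^m$ and $0<\vartheta\le1/2$, let
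$$M_{ij}=1+d_i+d_j+\vartheta s_h\,\mathbb 1\{i=j\in I_h\}.$$
The rows of $M$ are distinct. Each quartet is weakly assortative or weakly disassortative, according to its sign. Direct calculation gives
$$D_\sigma(i,j)=(d_i-d_j)(r_{\sigma(i)}-r_{\sigma(j)})+\text{rem},\qquad|\text{rem}|\le4\vartheta\max_{a,b}|W_{ab}|.\tag{4}$$
The remainder is zero when $i$ and $j$ are both separators. For $i,j\in I_h$, with $a=\sigma(i)$ and $b=\sigma(j)$,
$$D_\sigma(i,j)=\vartheta s_h(W_{aa}+W_{bb}-2W_{ab}).\tag{5}$$
Choose $\vartheta$ so small that, for each of the $k$ matrices, the bound in (4) is less than every nonzero value of $|d_i-d_j||r_a-r_b|$. This choice does not depend on $\mathbf s$.

**Step II: each statistic serves at most one sign vector.** Say that $W$ *serves* $\mathbf s$ if some $\sigma$ satisfies both of the following:

- $D_\sigma(i,j)\ge0$ for all pairs.
- $D_\sigma(i,j)>0$ for all pairs of separators, and for all pairs within a quartet.

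Suppose this holds. By (4), $d_i<d_j$ implies $r_{\sigma(i)}\le r_{\sigma(j)}$, with strict inequality when both are separators. If $6h\le K$, then $6h-1$ and $6h$ are separators. Hence $\sigma(\{1,\dots,6h-1\})$ is the unique set of $6h-1$ labels with the smallest row sums.

It follows that the image under $\sigma$ of $\{6h-6,\dots,6h-1\}\cap\{1,\dots,K\}$ is determined by $W$ alone. This image has at most six elements and contains $\sigma(I_h)$.

Now suppose that $W$ serves $\mathbf s$ through $\sigma$ and $\mathbf s'$ through $\sigma'$. The four-element sets $\sigma(I_h)$ and $\sigma'(I_h)$ lie in a common set of at most six labels, so they share two labels $a,b$. By (5), both $s_h$ and $s'_h$ equal the sign of $W_{aa}+W_{bb}-2W_{ab}$. Hence $\mathbf s=\mathbf s'$.

Since $k<2^m$, some $\mathbf s$ is served by none of the statistics. We use this $\mathbf s$.

To verify Remark 3.3, let $e=e_i-e_j$. Exchanging a fraction $\eta$ of communities $i$ and $j$ changes $T^P$ by
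$$\rho_NK^{-2}\{-2\eta D_\sigma(i,j)+\eta^2(e^\top W^\sigma e)(e^\top Me)\}.$$
If $D_\sigma(i,j)<0$, this is positive for small $\eta$. If $D_\sigma(i,j)=0$ for two separators, then $e^\top Me=0$. If it is zero within a quartet, or in the example for $K=2$, then $e^\top W^\sigma e=0$. In these cases the change vanishes identically.

**Step III: an exchange in the observed graph.** Fix $W$, $\sigma$ and a pair with $D_\sigma(i,j)\le0$. Write $\boldsymbol x^*=\sigma(\mathbf c)$, $a=\sigma(i)$ and $b=\sigma(j)$. Exchanging $u\in U_i$ with $u'\in U_j$ changes $N^2T$ by
$$2\sum_{z\ne u,u'}(W_{b,x^*_z}-W_{a,x^*_z})(A_{uz}-A_{u'z}).\tag{6}$$
If rows $a$ and $b$ of $W$ are equal, this is zero and we are done.

Otherwise, fix $J$ disjoint pairs $(u,u')$. In each of the $J$ sums (6), drop the terms in which $z$ is one of these $2J$ nodes. Each sum changes by $O(1)$, and the new sums are independent. Each has bounded independent summands, variance of order $N\rho_N\to\infty$, and mean
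$$-2(N/K)\rho_ND_\sigma(i,j)+O(1)\ge-O(1).$$
By the central limit theorem, each exceeds any fixed constant with probability at least $1/2-o(1)$. So all $J$ exchanges decrease $T$ with probability at most $2^{-J}+o(1)$. Since $J$ is arbitrary, a union bound over the $k\cdot K!$ choices of $(W,\sigma)$ completes the proof. ∎

### 5.2. Proof of Lemma 2.2

At a type d vertex of a plan, both children have marked leaves at or below them. At a type w vertex, the children with this property form $\{00,11\}$, $\{01,10\}$, one of the four triples, or the full set. All other children are unmarked leaves. The generating function of plans by number of marked leaves therefore satisfies
$$\Phi=z+3\Phi^2+4\Phi^3+\Phi^4.$$
Since $\frac1{15}+\frac3{8^2}+\frac4{8^3}+\frac1{8^4}<\frac18$, iterating this equation from $\Phi=0$ gives $\Phi(1/15)\le1/8$. The coefficient of $z^K$ is thus at most $15^K/8$. ∎

### 5.3. Proof of Theorem 2.3

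**The pair $T_\pm$.** Let $\phi=1_{U_1}-\pi_1$. With $\alpha,\beta$ as in Remark 2.6,
$$P_{c_uc_{u'}}=\text{const}+\beta(\phi_u+\phi_{u'})+\alpha\phi_u\phi_{u'},\qquad\delta\le|\alpha|+|\beta|.$$
Put $z=\langle\xi,\phi\rangle$ and $z_0=\pi_1\pi_2\ge\kappa/2$. Then $T^P_\pm=\alpha'z^2+\beta z$ with $\alpha'=\pm\alpha$, and $F^*=|\alpha|z_0^2+|\beta|z_0$.

Let $s=\pm1$ be the sign of $z$, and let $\boldsymbol x^*$ be the relabeling of $\mathbf c$ at which $z=sz_0$. Each node where $\boldsymbol x$ differs from $\boldsymbol x^*$ lowers $sz$ by at least $\kappa/N$. Hence $z_0-|z|\ge\kappa\|\boldsymbol x-\boldsymbol x^*\|$. Writing $q^-=\max(-q,0)$, we also have
$$F^*-T^P_\pm(\boldsymbol x)\ge(\alpha')^-z_0^2+(s\beta)^-z_0 .$$
If the left side is at least $z_0^2\delta/10$, condition 1 holds. Otherwise,
$$\begin{aligned}T_\pm^P(\boldsymbol x^*)-T_\pm^P(\boldsymbol x)&=(z_0-|z|)\{\alpha'(z_0+|z|)+s\beta\}\\&\ge(z_0-|z|)\{|\alpha|z_0+|\beta|-3z_0(\alpha')^--2(s\beta)^-\}\\&\ge(z_0-|z|)z_0\delta/2,\end{aligned}$$
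which gives condition 2.

**General $K$.** Write $F$ for the score (3) with $P$ in place of $A$. We repair an arbitrary configuration from the root downward, and bound the gain in $F$ at each repair. Refining a partition by bilinear cut objectives is reminiscent of Frieze and Kannan (1999), and independent rounding of multilinear forms is a standard device.

**Step I: isolating one vertex.** The functions $\chi_S$ and $1_{V_{v'}}-(|V_{v'}|/|V_v|)1_{V_v}$ are bounded by one. They change by $O(\eta)$ in $\|\cdot\|_1$ when a fraction $\eta$ of the nodes is reassigned. Indeed, if $(S,V)$ becomes $(\tilde S,\tilde V)$ with $|V|\ge|\tilde V|$, then
$$|V|\,|\theta-\tilde\theta|=\big||S|-|\tilde S|+\tilde\theta(|\tilde V|-|V|)\big|\le2\eta .$$
A split tree has at most $4^K$ vertices. Hence $y$ is bounded and Lipschitz in the same sense, with constants depending only on $K$.

Fix a vertex $v$ of depth $d$, and write $y=\bar y_v+\varepsilon^dy_v$, where $y_v$ collects the terms from $v$ and its descendants. The function $y_v$ is supported on $V_v$ and sums to zero. Given $V_v$, the function $\bar y_v$ does not depend on the subtree at $v$. Define:

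- $f$, the restriction of $2\varepsilon^dP\bar y_v$ to $V_v$, with its mean removed;
- $B$, the restriction of $\varepsilon^{2d-1}P$ to $V_v\times V_v$, with row and column means removed;
- $E_v=\|f\|_\infty+\|B\|_\infty$, where the norms are largest absolute entries.

Expanding (3) gives
$$F=\bar F_v+\langle f,y_v\rangle+\varepsilon\langle y_v,By_v\rangle+\sum_{v'}\varepsilon^{2(|v'|-d)}\langle\chi_{S_{v'}},B\chi_{S'_{v'}}\rangle.$$
The sum runs over type w vertices at or below $v$, and $\bar F_v$ does not depend on the subtree at $v$.

Define the *value* $G$ of the split at $v$ as $\langle f,\chi_{S_v}\rangle$ for type d, $\langle\chi_{S_v},B\chi_{S'_v}\rangle$ for type w, and $0$ for a leaf. Then $F=\bar F_v+G+H$, and every term of $H$ carries a factor $\varepsilon$. So there is $C_1=C_1(K)\ge1$ such that
$$|H|\le C_1\varepsilon E_v,\qquad|\text{change in }H|\le C_1\varepsilon E_v\eta,\tag{7}$$
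where the second bound applies when a fraction $\eta$ of the nodes is reassigned among the leaves below $v$. We fix
$$\lambda=\kappa^4/64,\qquad\varepsilon=\lambda/(4C_1).$$

**Step II: improving one split.** Suppose that $V_v$ is a union of at least two communities. Call a split *pure* if its sets are unions of communities. Call it *proper* if, in addition, none of its sets is empty or equal to $V_v$.

**Lemma 5.1.** *Let $G_0$ be the current value at $v$, and suppose $E=E_v>0$. At least one of the following holds.*

*(a) Some proper split of the same type differs from the current split on a fraction $\eta\ge0$ of the nodes and has value at least $G_0+\lambda E\eta$.*

*(b) Some proper split has value at least $G_0+\lambda E$.*

*Proof.* Both $f$ and $B$ are constant on communities. If $|f_i|\ge E/2$ for some $i$, take a type d split with $S$ equal to $U_i$ or its complement in $V_v$. Otherwise $|B_{ij}|\ge E/2$ for some $i,j$. In that case take a type w split with $S'=U_j$ and $S$ equal to $U_i$ or its complement. Either way, some pure split has value at least $\kappa^2E/4$. Every pure split with positive value is proper.

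Suppose that (b) fails. Then $G_0\ge\kappa^2E/8$, and every pure split has value less than $G_0+\lambda E$.

Let $z_i$ be the fraction of $U_i$ that lies in $S_v$. For type w, define $z_i'$ from $S_v'$ in the same way. Write $G=\mathrm{Num}/\mathrm{Den}$. The numerator is linear in $z$, or bilinear in $(z,z')$. The denominator is a product of one or two factors $1+\theta(1-\theta)$, so it lies in $[1,2]$.

Round all these fractions independently to $0$ or $1$, preserving their means, and call the resulting pure split $Z$. Let $Z^*$ be obtained by rounding each fraction to the nearest integer. Put $\bar\eta=\sum_i\pi_i\min(z_i,1-z_i)$, adding the corresponding sum over $z'$ for type w. Then $Z^*$ differs from the current split on a fraction $\eta\le\bar\eta$ of the nodes, and $\mathbb P(Z\ne Z^*)\le\bar\eta/\kappa$.

Rounding preserves the expectation of the numerator. It lowers the expectation of the factor $1+\theta(1-\theta)$ by
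$$\mathrm{Var}\,\theta(Z)\ge\sum_i\pi_i^2z_i(1-z_i)\ge\frac\kappa2\sum_i\pi_i\min(z_i,1-z_i).$$
The factors are independent and at least one, so the expected denominator falls by at least $\kappa\bar\eta/2$. Therefore
$$\mathbb E\big[\mathrm{Den}(Z)\{G(Z)-G_0\}\big]\ge G_0\kappa\bar\eta/2\ge\kappa^3E\bar\eta/16 .$$
The event $Z\ne Z^*$ contributes at most $2\lambda E\bar\eta/\kappa=\kappa^3E\bar\eta/32$ to this expectation. Hence $G(Z^*)-G_0\ge\kappa^3E\bar\eta/64\ge\lambda E\eta$. In particular $G(Z^*)>0$, so $Z^*$ is proper and (a) holds. ∎

We now define a *repair* at $v$.

- In case (a), keep the tree, and send each node that changes child to any leaf at or below its new child. The *cost* is $\eta$.
- In case (b), replace the subtree at $v$ by the new split, with leaves as children. The cost is $1$.
- If $E_v=0$, replace the subtree in the same way by any proper split. The cost is $1$.

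By (7) and the choice of $\varepsilon$, every repair satisfies
$$\text{gain in }F\ \ge\ \tfrac12\lambda E_v\times\text{cost}.\tag{8}$$

**Step III: choosing $g^1,\dots,g^L$.** Call a configuration *perfect* if every split is proper and every nonempty leaf cell is a single community. These are exactly the configurations obtained from a plan and a relabeling of $\mathbf c$. Write $(Py)_i$ for the value of $Py$ on $U_i$.

**Lemma 5.2.** *For almost every $(g^1,\dots,g^L)$ there is $c_1>0$ with the following property. For every model with $\min_i\pi_i\ge\kappa$, all but at most $K(K-1)^2$ indices $t$ satisfy*
$$|(Py)_i-(Py)_j|\ge c_1\|P_i-P_j\|_\infty\tag{9}$$
*for all $i,j$ and all perfect configurations, when $g=g^t$.*

*Proof.* There are finitely many choices $\omega$ of a plan and a relabeling. For each, the values of $y$ on the communities form a vector $y_\omega(\boldsymbol\pi,g)\in\mathbb R^K$. It is smooth in $\boldsymbol\pi$ on the open simplex and affine in $g$. Its linear part in $g$ is onto $\mathbb R^K$, because the constant function and the centered child indicators span all functions that are constant on leaf cells.

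Let $e$ range over the unit sphere of $\mathbb R^K$, so that $(e,\boldsymbol\pi)$ ranges over a manifold of dimension $2K-2$. Fix $2K-1$ distinct indices $t$ and a choice $\omega_t$ for each. Consider the equations
$$e^\top y_{\omega_t}(\boldsymbol\pi,g^t)=0 .$$
Each has nonzero gradient in its own variable $g^t$. Their solution set is therefore a manifold whose dimension is one less than the total dimension of these $g^t$. Its projection onto those variables has measure zero.

Thus, for almost every $(g^1,\dots,g^L)$, at most $2K-2$ of the $L$ numbers $\min_\omega|e^\top y_\omega(\boldsymbol\pi,g^t)|$ vanish at any one point $(e,\boldsymbol\pi)$. The $(2K-1)$th smallest of these numbers is continuous and positive. On the compact set where $\min_i\pi_i\ge\kappa$, it is at least some $c'>0$.

Finally, $(Py)_i-(Py)_j=q^\top y_\omega$, where $q_l=\pi_l(P_{il}-P_{jl})$ and $\|q\|_2\ge\kappa\|P_i-P_j\|_\infty$. Take $e=q/\|q\|_2$ and $c_1=\kappa c'$. Each of the $\binom K2$ pairs excludes at most $2K-2$ indices. ∎

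Fix such vectors $g^1,\dots,g^L$. More than half of the indices satisfy (9), and we show that $\mathcal G_t$ is sharp for each of them. From now on, constants depend only on $K$ and $\kappa$.

Let $v$ be an internal vertex of a perfect configuration. Let $\Delta_v\ge\delta$ be the largest value of $\|P_i-P_j\|_\infty$ over communities in $V_v$. For such communities,
$$(Py)_i-(Py)_j=\frac{f_i-f_j}{2\varepsilon^d}+\varepsilon^{1-d}\{(By_v)_i-(By_v)_j\}.$$
The right side is $O(E_v)$. So (9) gives a constant $c_2>0$ with
$$E_v\ge c_2\Delta_v\quad\text{at every internal vertex of a perfect configuration.}\tag{10}$$

**Step IV: repairing the whole configuration.** Start from any plan and labeling $\boldsymbol x$. Repair the root, and then proceed downward, repairing each child whose cell contains at least two communities. Each proper split reduces the number of communities in a cell. Hence the depth limit is respected, and the process stops after $n\le K-1$ repairs, at vertices $v_1,\dots,v_n$ with costs $\eta_1,\dots,\eta_n$.

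Every unrepaired child $v$ of a repaired vertex now has a cell that is empty or a single community. For such $v$, we have $Py_v=0$, and the type w terms at or below $v$ vanish. Deleting everything below these children therefore changes neither $F$ nor any $E_{v_\ell}$. The result is a perfect configuration.

Let $E_\ell$ be the value of $E_{v_\ell}$ at the time of repair $\ell$. That repair does not change $E_{v_\ell}$. A later repair $\ell'$ leaves the cell of $v_\ell$, and hence its matrix $B$, unchanged. By Step I, it changes $\bar y_{v_\ell}$ by $O(\eta_{\ell'})$ in $\|\cdot\|_1$. It thus changes the centered function $f$ by $O(\Delta_{v_\ell}\eta_{\ell'})$ in $\|\cdot\|_\infty$. Comparing with (10) for the final configuration,
$$E_\ell\ge\Delta_{v_\ell}\Big(c_2-C_2\sum_{\ell'>\ell}\eta_{\ell'}\Big).\tag{11}$$
Put $\eta_0=\min\{\kappa/2,\ c_2/(2C_2)\}$. There are two cases.

*Case 1: $\sum_\ell\eta_\ell>\eta_0$.* Let $\ell_0$ be the largest index with $\sum_{\ell\ge\ell_0}\eta_\ell>\eta_0$. By (11), $E_\ell\ge c_2\delta/2$ for all $\ell\ge\ell_0$. By (8), these repairs gain at least $\lambda c_2\eta_0\delta/4$, and the earlier gains are nonnegative. The final score is at most $F^*$, so condition 1 holds.

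*Case 2: $\sum_\ell\eta_\ell\le\eta_0$.* Now $E_\ell\ge c_2\delta/2$ for every $\ell$, so the total gain is at least $(\lambda c_2\delta/4)\sum_\ell\eta_\ell$. No repair has cost $1$, so no repair changed the tree.

After the repairs, the communities are the cells of $K$ vertices with disjoint subtrees. Fewer than $\kappa N$ nodes moved, so each community has a node that is still at a marked leaf. Each of the $K$ subtrees therefore contains exactly one marked leaf. An internal vertex of a plan has at least two marked leaves below it, so these $K$ vertices are the marked leaves themselves.

The repaired configuration thus comes from the same plan and a relabeling $\boldsymbol x^*$ of $\mathbf c$, with $\|\boldsymbol x-\boldsymbol x^*\|\le\sum_\ell\eta_\ell$. This is condition 2. ∎

### 5.4. Proofs for weak and strong consistency

We pass from the population criterion to the observed one as in Bickel and Chen (2009), Zhao, Levina and Zhu (2012) and Lin and Chen (2023).

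Write $\bar P=\max(P)$, so that $\nu_N^2\le\delta\le\bar P$. Let $X_{ab}=O_{ab}-O^P_{ab}$, where $O^P_{ab}$ is the population count. By Bernstein's inequality, a signed sum of at most $J$ independent centered edge variables has absolute value at most $C(\sqrt{J\bar P\ell}+\ell)$, with probability at least $1-2e^{-\ell}$.

**Step I: a uniform bound.** Take $J=N^2$ and $\ell=N(1+\log K)$, and apply a union bound over all labelings. The diagonal contributes at most $N$, and $N\bar P\to\infty$. So, with probability tending to one,
$$\max_{\boldsymbol x,a,b}|X_{ab}(\boldsymbol x)|\le CN^{3/2}\bar P^{1/2}.\tag{12}$$
The weights are bounded. Hence $|T-T^P|\le\zeta_N:=C\delta(N\nu_N^2)^{-1/2}$ for all our statistics and all labelings.

Let $\mathcal G$ be a sharp set, and let $(\hat T,\hat{\boldsymbol x})$ maximize $T(\boldsymbol x)$ over $T\in\mathcal G$ and $\boldsymbol x$. Then $\hat T^P(\hat{\boldsymbol x})\ge F^*-2\zeta_N$, which rules out condition 1 for large $N$. Condition 2 gives a relabeling $\boldsymbol x^*$ of $\mathbf c$ with
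$$\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\frac{2\zeta_N}{c_0\delta}=O\big((N\nu_N^2)^{-1/2}\big).\tag{13}$$

**Step II: a local bound.** Assume $N\nu_N^2/\log N\to\infty$. Consider labelings $\boldsymbol x$ that differ from a relabeling $\boldsymbol x^*$ of $\mathbf c$ at exactly $m$ nodes, where $1\le m\le\kappa N/2$. There are at most $(NK)^m$ of them for each $\boldsymbol x^*$. The difference $X_{ab}(\boldsymbol x)-X_{ab}(\boldsymbol x^*)$ involves at most $2mN$ matrix entries, and the diagonal contributes at most $m$. Taking $\ell=3m\log N$ gives, with probability tending to one and simultaneously in $m$, $\boldsymbol x$ and $\boldsymbol x^*$,
$$|X_{ab}(\boldsymbol x)-X_{ab}(\boldsymbol x^*)|\le Cm\big(\sqrt{N\bar P\log N}+\log N\big).$$
The weights at $\boldsymbol x$ and $\boldsymbol x^*$ differ by $O(m/N)$. Together with (12), this yields
$$|(T-T^P)(\boldsymbol x)-(T-T^P)(\boldsymbol x^*)|\le C\frac mN\Big(\sqrt{\frac{\bar P\log N}N}+\frac{\log N}N\Big)=\frac mN\,o(\delta).$$
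By (13), this bound applies to $\hat{\boldsymbol x}$ if $\hat{\boldsymbol x}\ne\boldsymbol x^*$. Condition 2 would then give $\hat T(\boldsymbol x^*)>\hat T(\hat{\boldsymbol x})$, a contradiction. So $\hat{\boldsymbol x}=\boldsymbol x^*$.

Both steps also apply to every maximizer of a single statistic in $\mathcal G$ that attains $F^*$. This shows that the families in Theorem 2.5 are unified. Taking $\mathcal G=\{T_+,T_-\}$ proves the statements about the two-statistic estimator.

**Step III: the selection rule.** By Theorem 2.3, more than half of the estimates $\hat{\boldsymbol x}^t$ lie within distance $r$ of $\mathbf c$. Here $r$ is the bound (13), and $r=0$ under the condition of Step II. A ball of radius $2r$ around any of these estimates contains all of them. The ball around $\hat{\mathbf c}$ therefore has radius at most $2r$. It contains a majority of the estimates, and hence one that is within $r$ of $\mathbf c$. Thus $\hat{\mathbf c}$ is within $3r$ of $\mathbf c$, which proves Theorems 2.4 and 2.5. ∎
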